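# Sharp Runtime Bounds for Feedback-Free Gradient Coding of Polynomial Losses with Partial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient coding handles partial stragglers by replicating later coordinates more heavily. When the partial derivatives are polynomials of degree $D\ge2$ in the sample, workers can also process coded samples, which opens a much larger design space. We bound the runtime of all schemes in which each of $N$ workers evaluates partial derivatives along a fixed list of coded samples. The bounds hold for linear schemes when the leading forms of the partial derivatives are linearly independent. They also hold for arbitrary encoders and decoders that serve all degree-$D$ losses on affinely independent samples.

For a speed profile known up to permutation, we prove a closed-form lower bound for every $N$. For large data sets and models, it is attained up to the rounding of code dimensions. For i.i.d. bounded speeds $V$, under tail conditions that include the shifted-exponential model, the minimum expected runtime is asymptotically that of $N$ reliable workers of speed

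$$\sigma=\int_0^\infty\max\Big\{\min\Big\{1,\frac{-\ln\Pr[V<v]}{\ln N}\Big\},\ \frac{\Pr[V\ge v]}{D}\Big\}\,dv,$$

where $D$ may grow with $N$. In both models, the matching scheme replicates the early coordinates, Lagrange-codes the later ones, and sends one scalar per coordinate per worker.

## I. Introduction

In distributed gradient descent, an iteration ends only when the master can form the gradient, so a few slow workers can dominate the training time. A *full* straggler returns nothing. A *partial* straggler completes an initial part of its work, and a good scheme should use that part without knowing in advance which workers will be slow.

Two families of codes address stragglers. Gradient codes [3] replicate samples and apply to any loss. Tolerating $s$ full stragglers takes $s+1$ copies, and tolerating a constant fraction of random stragglers takes logarithmically many [10], [11]. For partial stragglers, Wang, Cui, Li, Zou and Xiong [1], [2] give blocks of coordinates different redundancies and optimize the block sizes, as hierarchical coding [4] does for matrix products. The protocol of [9] uses feedback instead.

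Lagrange coded computing [5] and polynomially coded regression [6] encode the samples themselves and apply to polynomial computations. Multi-message versions appear in [8]. The converse of [5] concerns full stragglers, one evaluation per worker, and recovery of every individual value. A gradient is only a sum of such values, and sums can be cheaper: under a privacy constraint and without stragglers, harmonic coding [7] lowers the overhead from about $D$ to about $D-1$.

These results leave open how quickly a polynomial gradient can be computed with partial stragglers, even for least squares. The optimum in [1], [2] is taken over one family of replication schemes. A general scheme may order the work differently at each worker, protect a sample by copies and by coded samples at once, and exploit cancellations in the sum.

This paper proves lower bounds for such schemes, in the two classes defined in Section II, and constructs schemes that match them. First, we use the splitting theorem of Lovitz and Petrov [12] to find disjoint vulnerable subsets in any collection of results that determines the gradient. Then, we treat a speed profile known up to permutation (Theorem 1). Work that the $n$ slowest workers do not reach has optimal rate $1+(N-n-1)/\min\{n+1,D\}$, up to rounding. This extends the straggler converse of [5] to sums, to many evaluations per worker and to arbitrary profiles.

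Next, we prove a strong converse for i.i.d. bounded speeds (Theorem 2) and match its leading constant under tail conditions (Theorem 3). Finally, for shifted-exponential stragglers and fixed $D$, we show that the optimum is smaller than that of [1] by a factor of order at least $\ln N$. The component codes are known. Our contributions are the two converses and the allocations that match them.

## II. System Setting

As in [1], a master has samples $y_1,\dots,y_M\in\mathbb R^p$ and a loss $f(y;\theta)$ with $\theta\in\mathbb R^L$. Fix an iteration and put $g_l(y)=\partial f(y;\theta)/\partial\theta_l$. The master needs $\sum_k g_l(y_k)$ for every $l\in[L]=\{1,\dots,L\}$. Each $g_l$ is a polynomial of degree at most $D$, where $D\ge2$. We write $K=ML$.

A *task* is the evaluation of one $g_l$ at one point of $\mathbb R^p$, called a coded sample. It takes $b$ CPU cycles. Worker $i\in[N]$ has cycle time $T_i$ and speed $V_i=1/T_i$. It follows a list of tasks fixed in advance, so by time $\tau$ it has completed the first $\lfloor\tau V_i/b\rfloor$ of them.

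There is no feedback, and arithmetic is exact. As in [1], the time for encoding, communication and decoding is not counted. The *runtime* is the first time at which the master can decode. Our lower bounds give the master the result of every completed task.

All results hold for each of the following classes.

- **Linear schemes.** The scheme may be designed for the given $g_1,\dots,g_L$, whose degree-$D$ homogeneous parts $\bar g_1,\dots,\bar g_L$ are assumed linearly independent. Coded samples are linear combinations of the samples, and outputs are linear combinations of the completed results. The coefficients do not depend on the data, and the output must be correct for all data.
- **Universal schemes.** The samples are assumed affinely independent. The coded samples and the decoder may depend on them arbitrarily. They may not depend on the loss, and the output must be correct whenever all $g_l$ have degree at most $D$.

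For least squares, $y=(x,w)$ and $g_l(y)=x_l(x^{\mathsf T}\theta-w)$, so the assumption of the first class holds with $D=2$.

## III. Block Coordinate Gradient Coding with Coded Samples

We use three codes for a single coordinate $l$. In each, a worker sends at most one scalar.

1. *Cyclic code with tolerance $n$* [3]. Each worker performs at most $(n+1)\lceil M/N\rceil$ tasks, and any $N-n$ workers suffice.
2. *Repetition code with group size $d$* [3]. Form $k=\lfloor N/d\rfloor$ disjoint groups of $d$ workers, and split the samples evenly among the groups. A worker sends the sum of $g_l$ over its group's samples. One worker from each group suffices.
3. *Lagrange code of dimension $k$* [5], [6]. Arrange the samples in $\lceil M/k\rceil$ rows of length $k$, padded with $e<k$ zero vectors. Let $\tilde y_r(x)$ be the polynomial curve of degree at most $k-1$ that passes through row $r$ at $x=1,\dots,k$. Worker $i$ sends $P(i)$, where
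$$P(x)=\sum_r g_l(\tilde y_r(x))-\frac ek\,g_l(0).$$
Any $D(k-1)+1$ workers determine $P$, and the desired sum is $P(1)+\dots+P(k)$.

The last two codes take at most $M/k+2$ tasks per worker. The scheme has two phases.

**Sample Allocation Phase:** The master divides the coordinates into consecutive blocks, chooses one code for each block, and distributes the corresponding coded samples.

**Collaborative Training Phase:** All workers go through the coordinates in the same order and send each scalar when it is ready. The master decodes each coordinate separately.

The encoding and decoding are linear and do not depend on the loss, so the scheme is admissible in both classes.

## IV. Optimization over All Schemes

Fix either class of Section II.

**Problem 1 (Known Speed Profile).** Let $0\le v_0\le\dots\le v_{N-1}$ with $v_{N-1}>0$. The workers have these speeds in an unknown order. Find the infimum $\tau^*_{\rm wc}$, over all schemes, of the worst-case runtime.

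**Problem 2 (Random Speeds).** The $T_i$ are independent copies of a random variable $T$ with known distribution. Find the infimum $\tau^*_{\rm avg}$, over all schemes, of the expected runtime.

The deterministic and stochastic problems of [1] are the restrictions of these problems to blocks of cyclic codes. We first reduce decodability to a condition on tensors.

**Lemma 1 (Necessary Condition for Decoding).** *For every scheme, there are linearly independent vectors $e_1,\dots,e_K$ and a vector $c_z$ for each task $z$ with the following property. Put $u_z=c_z^{\otimes D}$ and $u=\sum_{k=1}^Ke_k^{\otimes D}$. If the master can decode from a set $S$ of tasks, then*

$$u\in\operatorname{span}\{u_z:z\in S\}.\tag{1}$$

*Proof.* Let $\iota_l$ denote the embedding of a vector space as the $l$-th summand of its $L$-fold direct sum.

For a universal scheme, let $c_z=\iota_l(1,y)$ when $z$ evaluates $g_l$ at $y$. Let the $e$'s be the vectors $\iota_l(1,y_k)$. If (1) fails, some linear functional $\varphi$ vanishes on all $u_z$ with $z\in S$ but not on $u$. Set $g_l(y)=\varphi(\iota_l(1,y)^{\otimes D})$ and $f=\sum_l\theta_lg_l$. Every completed result is then zero, as it is for the zero loss. However, the coordinates of the gradient add up to $\varphi(u)\ne0$, so decoding is impossible.

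For a linear scheme, suppose that $z$ evaluates $g_{l(z)}$ at $\sum_k\gamma_{z,k}y_k$. Let $c_z=\iota_{l(z)}\gamma_z$, and let the $e$'s be the standard basis of $\mathbb R^{ML}$. Let $a_z$ be the decoding coefficients for coordinate $l$. Substituting $y_k=s_ky$ with scalars $s_k$, and comparing the parts of degree $D$ in $y$, gives

$$\sum_{z\in S}a_z(\gamma_z\cdot s)^D\,\bar g_{l(z)}(y)=\Big(\sum_ks_k^D\Big)\bar g_l(y).$$

Since the $\bar g$'s are independent, $\sum_{z:l(z)=l}a_z(\gamma_z\cdot s)^D=\sum_ks_k^D$. A real symmetric tensor is determined by its form, so the corresponding tensor identity holds. Summing these identities over $l$ gives (1). ∎

We call $S$ *sufficient* if (1) holds. The lower bounds use nothing else about the scheme.

*Remark 1.* For universal schemes, suppose only that the tensors $(1,y_k)^{\otimes j}$ are linearly independent, where $2j\le D$. The same proof applies with $(1,y)^{\otimes j}$ in place of $(1,y)$. Hence the lower bounds below hold with $\lfloor D/j\rfloor$ in place of $D$.

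A finite family of nonzero vectors is *connected* if it cannot be split into two nonempty subfamilies whose spans meet only in $0$. Every such finite family, connected or not, decomposes into connected components whose spans form a direct sum. The splitting theorem [12, Thm. 4], applied with equal factors, states that a connected family $(c_z^{\otimes D})_{z\in C}$ satisfies

$$\dim\operatorname{span}\{c_z^{\otimes D}:z\in C\}\ \ge\ D\big(\dim\operatorname{span}\{c_z:z\in C\}-1\big)+1.\tag{2}$$

For a single vector this is trivial. A closely related result is Kneser's theorem for products of codes [13].

Let $B\subseteq S$ index a basis of $\operatorname{span}\{u_z:z\in S\}$. For $z\in B$, let $\varphi_z$ give the coefficient of $u_z$ in this basis, and put

$$A_z=\{z'\in S:\varphi_z(u_{z'})\ne0\}.$$

If $S$ is sufficient and $\varphi_z(u)\ne0$, then $S\setminus A_z$ is not sufficient.

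**Lemma 2 (Structure of a Sufficient Set).** *Let $S$ be sufficient, with basis $B$. There are disjoint sets $C_j\subseteq S$ and tasks $z_j\in B\cap C_j$ with $\varphi_{z_j}(u)\ne0$ and $A_{z_j}\subseteq C_j$, such that $B\cap C_j$ spans the tensors of $C_j$ and*

$$K\le\sum_j\Big(1+\frac{|C_j\setminus A_{z_j}|}{D}\Big).\tag{3}$$

*Proof.* Discard the zero tensors and decompose the rest into connected components. Their spans form a direct sum. Hence $B\cap C$ is a basis for each component $C$, and $A_z\subseteq C$ for $z\in B\cap C$. Let the $C_j$ be the components that contain some $z_j\in B$ with $\varphi_{z_j}(u)\ne0$.

Put $U_j=\operatorname{span}\{c_z:z\in C_j\}$ and $U=\sum_jU_j$. Then $u\in U^{\otimes D}$. Contracting $D-1\ge1$ factors of $u$ with a functional dual to $e_k$ shows that $e_k\in U$. Therefore $K\le\sum_j\dim U_j$.

By (2), $\dim U_j\le1+(|B\cap C_j|-1)/D$. Finally, $z_j$ is the only element of $B$ in $A_{z_j}$, so $|B\cap C_j|-1\le|C_j\setminus A_{z_j}|$. ∎

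Both converses give every task a weight of at least $1/D$, which pays for the second term in (3). It then remains to show that the sets $A_{z_j}$ have weight about $1$ or more, because the stragglers could otherwise remove one of them.

## V. Solutions

### A. Known Speed Profile

Put $v_{-1}=0$. For $n=0,\dots,N-1$, define $\delta_n=v_n-v_{n-1}$ and

$$R_n=1+\frac{N-n-1}{\min\{n+1,D\}},\qquad \underline R_n=\max\Big\{\frac N{n+1},\ 1+\Big\lfloor\frac{N-n-1}{D}\Big\rfloor\Big\}.$$

Removing the floor from $\underline R_n$ gives $R_n$. Let $W=\sum_n\delta_nR_n$ and $\underline W=\sum_n\delta_n\underline R_n$.

**Theorem 1 (Runtime for a Known Profile).** *In either class of schemes, for all $N,M,L$, all $D\ge2$ and every profile,*

$$\tau^*_{\rm wc}\ge MLb/W.$$

*As $M,L\to\infty$ with the other parameters fixed, the scheme of Section III has worst-case runtime at most $(1+o(1))MLb/\underline W$. We have $\underline W=W$ if every $n$ with $\delta_n>0$ satisfies $n<D$ or $D\mid N-n-1$. In all cases,*

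$$\frac{\underline W}{W}\ge\max\Big\{\frac12,\ 1-\frac{Dv_{N-1}}{v_0+\dots+v_{N-1}}\Big\}.$$

*Proof. Lower bound.* Suppose that a scheme finishes by time $\tau$ for every order of the speeds. Say that the worker assigned $v_n$ has *rank* $n$. It completes $\lambda_n=\lfloor\tau v_n/b\rfloor$ tasks. Put $\lambda_{-1}=0$.

A task in position $m$ has *level* $n$ if $\lambda_{n-1}<m\le\lambda_n$. It is completed exactly when its worker has rank at least $n$. Tasks beyond position $\lambda_{N-1}$ are ignored. Give a task of level $n$ the weight $\pi=1/\min\{n+1,D\}$, and let the weight of a set be the sum of the weights of its tasks.

Let $S$ contain, for each $i\in[N]$, the tasks of worker $i$ with level at most $i+D-2$. It includes everything completed when each worker $i$ has rank $i-1$, so it is sufficient. We claim that

$$A\subseteq S\text{ and }\pi(A)<1\quad\Longrightarrow\quad S\setminus A\text{ is sufficient}.\tag{4}$$

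All weights are at least $1/D$, so the tasks of $A$ belong to $r\le D-1$ workers. For each of them, take the smallest level of its tasks in $A$, and order these levels as $n_1\le\dots\le n_r$. If $n_s\le s-1$ for some $s$, then $\pi(A)\ge s\cdot(1/s)=1$. Hence $n_s\ge s$ for all $s$.

Give the $s$-th of these workers rank $s-1$. Give the other workers the ranks $r,\dots,N-1$ in increasing order of their indices. No task of $A$ is then completed. Each worker $i$ has rank at most $i-1+r\le i+D-2$, so every completed task lies in $S$. The scheme succeeds for this order, which proves (4).

Apply Lemma 2 to $S$. By (4), $\pi(A_{z_j})\ge1$ for every $j$, so (3) gives $K\le\pi(S)$. At most $N-\max\{n-D+1,0\}$ workers have tasks of level $n$ in $S$. Multiplying this number by the weight of level $n$ gives exactly $R_n$. With $R_N=0$, we obtain

$$K\le\sum_n(\lambda_n-\lambda_{n-1})R_n=\sum_n\lambda_n(R_n-R_{n+1})\le\frac\tau b\sum_nv_n(R_n-R_{n+1})=\frac{\tau W}b,$$

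where the second inequality holds because $R_n$ is nonincreasing.

*Upper bound.* Give block $n$ at most $\lceil L\delta_n\underline R_n/\underline W\rceil$ coordinates, with $L$ coordinates in total. Use the cyclic code with tolerance $n$ or the Lagrange code of dimension $1+\lfloor(N-n-1)/D\rfloor$, whichever attains $\underline R_n$. Any $N-n$ workers then suffice, and a coordinate takes $(1+o(1))M/\underline R_n$ tasks.

Blocks $0,\dots,n$ together take at most $(1+o(1))Kv_n/\underline W$ tasks. If block $n$ is nonempty, then $v_n>0$, and the $N-n$ fastest workers finish it by time $(1+o(1))Kb/\underline W$.

*Comparison.* The equality condition is immediate. Since $\underline R_n\ge1$ and $R_n-\underline R_n<1$, we have $\underline W\ge W/2$ and $\underline W\ge W-v_{N-1}$. Since $R_n\ge(N-n)/D$, we have $W\ge\sum_nv_n/D$. ∎

Theorem 1 has two notable special cases.

- Take $s$ full stragglers, $L=1$ and one task per worker. The bound becomes $N\ge(M-1)\min\{s+1,D\}+s+1$. This is the threshold of [5], now under the weaker requirement that only the sum be recovered.
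- For $D\ge N$, the value $MLb/W$ is the runtime of the closed-form solution in [1, Thm. 2]. That solution is therefore optimal for its profile over the whole class as $M,L\to\infty$. The harmonic weights in this case are those of Hommel's inequality for dependent $p$-values [14].

### B. Random Speeds

Fix a distribution with $T\ge t_0>0$ and $\Pr[T<\infty]>0$. Put $V=1/T$ and $\Lambda=\ln N$, where $N\ge3$. Define

$$q(v)=\Pr[V\ge v],\qquad h(q)=-\ln(1-q),\qquad \rho(q)=\max\Big\{\min\Big\{1,\frac{h(q)}\Lambda\Big\},\frac qD\Big\},$$

and $\sigma=\int_0^{1/t_0}\rho(q(v))\,dv$. Since $h(q)\ge q$, and $h(q)\le2q$ for $q\le1/2$, we have

$$\frac q{\min\{\Lambda,D\}}\le\rho(q)\le2q,\qquad \sigma\ge\frac{\mathbb E[V]}{\min\{\Lambda,D\}}.\tag{5}$$

**Theorem 2 (Strong Converse).** *Fix such a distribution and $\varepsilon\in(0,1/4)$. In either class, the probability that a scheme finishes by time*

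$$\tau=(1-4\varepsilon)\frac{MLb}{N\sigma}$$

*tends to $0$ as $N\to\infty$, uniformly over $M$, $L$, $D\ge2$ and the scheme.*

*Proof.* Implicit constants depend only on $\varepsilon$ and the distribution. Let $\lambda$ be the largest number of tasks that a worker can complete by time $\tau$ with positive probability. By (5),

$$\lambda\le\tau/(bt_0)=O(K\Lambda/N).\tag{6}$$

Truncate the lists to length $\lambda$, or pad them with tasks whose tensors are zero. Let $J_i=\lfloor\tau V_i/b\rfloor$, and let $S$ be the set of completed tasks. We call $J=(J_1,\dots,J_N)$ sufficient when $S$ is. By Lemma 1, it is enough to show that this event has probability $o(1)$.

*Step 1: A small speed-up makes pivotal workers rare.* This step is the Margulis–Russo argument [15]. For $a\ge1$, raise the distribution function of each $J_i$ to the power $a$. Let $\psi(a)$ be the resulting probability that $J$ is sufficient. Let $I_i$ be the probability that $J$ is sufficient but ceases to be so when $J_i$ is independently resampled.

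Given the other workers, failure is an event of the form $\{J_i<m\}$. Its conditional probability $F_i$ is the $a$-th power of its value at $a=1$. The product rule gives

$$\psi'(a)=\frac1a\sum_i\mathbb E\Big[F_i\ln\frac1{F_i}\Big]\ge\frac1a\sum_i\mathbb E[F_i(1-F_i)]=\frac1a\sum_iI_i .$$

By the mean value theorem, some $a\in(1,1+\varepsilon)$ has $\psi'(a)\le1/\varepsilon$. For this $a$,

$$\sum_iI_i\le2/\varepsilon.\tag{7}$$

Since $\psi(a)\ge\psi(1)$, we use this law from now on. Write $q_m=\Pr[J_i\ge m]$ and $h_m=h(q_m)$. Then $h_m=a\,h(q(mb/\tau))$ and $q_m\le a\,q(mb/\tau)$. As $\rho(q(v))$ is nonincreasing in $v$,

$$N\sum_{m=1}^\lambda\rho(q_m)\le(1+\varepsilon)N\tau\sigma/b\le(1-3\varepsilon)K.\tag{8}$$

*Step 2: Success requires many fragile tasks.* Give a task in position $m$ the weight $\pi=\rho(q_m)/q_m$. By (5), this lies between $1/\min\{\Lambda,D\}$ and $2$. The total $\pi(S)$ is a sum of $N$ independent variables in $[0,2\lambda]$, and its mean is the left side of (8). By (6) and Chebyshev's inequality,

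$$\Pr[\pi(S)>(1-2\varepsilon)K]=O(\Lambda^2/N).\tag{9}$$

Choose the basis $B$ greedily. Scan the workers in order, and each worker's completed tasks in list order. Keep a task when its tensor is independent of the earlier ones. The expansion of a task in $B$ then depends only on the completed tasks before it.

Call a task $z$ *fragile* if $S$ is sufficient, $z\in B$, $\varphi_z(u)\ne0$, $\pi(A_z)<1-\varepsilon$, and the expansion of every task in $A_z$ has at most $\Lambda/\varepsilon$ nonzero terms.

Suppose that $S$ is sufficient, and apply Lemma 2. The $j$-th term of (3) is at most $1+\pi(C_j\setminus A_{z_j})$. This is at most $\pi(C_j)/(1-\varepsilon)$ if $\pi(A_{z_j})\ge1-\varepsilon$. The same bound holds if $|C_j|\ge\Lambda/\varepsilon$, because then $\pi(C_j)\ge1/\varepsilon$. In the remaining case, $z_j$ is fragile. If $\Phi$ is the number of fragile tasks, we get

$$K\le\frac{\pi(S)}{1-\varepsilon}+\Phi .$$

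Outside the event in (9), this forces $\Phi\ge\varepsilon K$. By Markov's inequality, it remains to prove $\mathbb E[\Phi]=o(K)$.

*Step 3: A well-protected task is rarely fragile.* Fix a task $z$. Given $J_{<i}=(J_1,\dots,J_{i-1})$, continue the greedy scan through all $\lambda$ tasks of worker $i$. Let $m_i$ be the first position whose expansion involves $z$. Put $m_i=\infty$ if there is no such position, or if that position is completed with probability one. Thus $m_i$ is a function of $J_{<i}$. Set $h_\infty=0$, and define

$$X=\sum_ih_{m_i},\qquad Y=\sum_{i:\,J_i\ge m_i}\frac{h_{m_i}}{q_{m_i}}.$$

Suppose that $z$ is fragile. Every task of $A_z$ has weight less than $1$, so its position $m$ satisfies $h_m<\Lambda$, and its weight is at least $h_m/(q_m\Lambda)$. In particular, the probability-one exception in the definition of $m_i$ does not occur. Hence worker $i$ has a task in $A_z$ exactly when $J_i\ge m_i$, and its first such task is in position $m_i$. It follows that $Y\le\Lambda\pi(A_z)<(1-\varepsilon)\Lambda$.

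Let $0<q<1$, $h=h(q)$ and $\gamma=\varepsilon/4$. Let $\xi$ equal $h/q$ with probability $q$, and $0$ otherwise. The inequality $e^x\le1+x+\frac12x^2e^{\max\{x,0\}}$ gives

$$\mathbb E\big[e^{\gamma(h-\xi)}\big]\le1+\frac{\gamma^2}2\Big(h^2e^{-h/2}+\frac{h^2(1-q)^2}q\Big)\le1+\gamma^2h\le e^{\gamma^2h},$$

where we used $he^{-h/2}\le1$ and $h\le q/(1-q)$. Applying this conditionally, one worker at a time, shows that $\mathbb E[e^{\gamma(1-\gamma)X-\gamma Y}]\le1$. Since $(1-\gamma)(1-\varepsilon/2)-(1-\varepsilon)\ge\varepsilon/4$, Markov's inequality yields

$$\Pr[z\text{ is fragile},\ X>(1-\varepsilon/2)\Lambda]\le N^{-\varepsilon^2/16}.\tag{10}$$

*Step 4: A poorly protected fragile task produces a pivotal worker.* Keep $z$ fixed and define a slower vector $J'$. If $J_i<m_i$, put $J_i'=J_i$. Otherwise, draw $J_i'$ afresh from the common law of the $J_i$, conditioned to be less than $m_i$. Let

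$$J^{(i)}=(J_1,\dots,J_i,J'_{i+1},\dots,J'_N).$$

Let $E_i$ be the event that $J^{(i)}$ is sufficient and $J^{(i-1)}$ is not. This event implies $J_i\ge m_i$.

If $z$ is fragile, then $J^{(N)}=J$ is sufficient. The vector $J^{(0)}=J'$ is not, since it completes only tasks of $S\setminus A_z$. Hence some $E_i$ occurs.

Only a few tasks $z$ can be charged to a given worker in this way. In the scan through all $\lambda$ tasks of worker $i$, consider the expansions of its tasks that have at most $\Lambda/\varepsilon$ terms. Let $Z_i$ be the set of basis tasks occurring in them. Then $Z_i$ is a function of $J_{<i}$, it does not depend on $z$, and $|Z_i|\le\lambda\Lambda/\varepsilon$. If $z$ is fragile and $E_i$ occurs, the task in position $m_i$ lies in $A_z$, so $z\in Z_i$.

We now compare the slowed workers with independent ones. Let $\nu$ be the probability mass function of $J_1$. Given all variables of the workers before $r$, the variable $J'_r$ has law $\nu$ conditioned to be less than $m_r$. Therefore

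$$\Pr[J_r=j_r,\ J'_r=j'_r\mid\text{past}]\le e^{h_{m_r}}\,\nu(j'_r)\,\kappa_r(j_r),$$

where $\kappa_r$ is a probability mass function that may depend on $j'_r$ and the past. For $r=i$ and $j_i\ge m_i$, the construction gives the same bound with $\nu(j_i)$ in place of $\kappa_i(j_i)$.

Multiply these bounds over $r\ge i$. When $X\le(1-\varepsilon/2)\Lambda$, the product of the exponentials is at most $N^{1-\varepsilon/2}$. Summing out $j_N,\dots,j_{i+1}$, in this order, gives for $j_i\ge m_i$

$$\Pr\big[J_i=j_i,\ J'_{\ge i}=j'_{\ge i},\ X\le(1-\tfrac\varepsilon2)\Lambda\ \big|\ J_{<i}\big]\le N^{1-\varepsilon/2}\,\nu(j_i)\prod_{r\ge i}\nu(j'_r).$$

Given $J_{<i}$, the event $E_i$ depends only on $J_i$ and $J'_{\ge i}$. Under the product law on the right, it is the event that defines $I_i$. Write $I_i(J_{<i})$ for its conditional probability under that law. This function does not depend on $z$, and its mean is $I_i$. Summing over $z$ and $i$, and using (7), we obtain

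$$\sum_z\Pr[z\text{ is fragile},\ X\le(1-\tfrac\varepsilon2)\Lambda]\le N^{1-\varepsilon/2}\sum_i\mathbb E\big[|Z_i|\,I_i(J_{<i})\big]\le\frac{2\lambda\Lambda}{\varepsilon^2}N^{1-\varepsilon/2}.$$

There are $N\lambda$ tasks. Combining this bound with (10) and (6) gives

$$\mathbb E[\Phi]=O\big(K\Lambda N^{-\varepsilon^2/16}+K\Lambda^2N^{-\varepsilon/2}\big)=o(K).\qquad∎$$

The next theorem shows that the constant in Theorem 2 is attained in expectation.

**Theorem 3 (Minimum Expected Runtime).** *Fix a distribution with $T\ge t_0>0$ and $\mathbb E[T^\alpha]<\infty$ for some $\alpha>0$. Let $N\to\infty$ with $M/N\to\infty$, $L/\ln^2N\to\infty$ and $D=D(N)\ge2$. Assume at least one of the following:*

1. *$D$ is bounded;*
2. *$T$ is bounded;*
3. *$\Pr[T>t]\ge e^{-ct}$ for some $c$ and all large $t$.*

*Then, in either class of schemes,*

$$\tau^*_{\rm avg}=(1+o(1))\frac{MLb}{N\sigma},$$

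*and the scheme of Section III attains this value.*

*Proof.* The lower bound follows from Theorem 2. For the upper bound, fix $\varepsilon\in(0,1/5)$. Choose $\eta\in(0,\varepsilon)$ so small that $2\eta\le\varepsilon t_0\mathbb E[V]$ and $d=\lceil1/\eta\rceil$ satisfies $\alpha d>1+8/\varepsilon$.

*Step 1: A negligible range of speeds.* Write $H(v)=h(q(v))=-\ln\Pr[T>1/v]$. Let $\beta_N$ be the length of the interval $\{v>0:\eta\Lambda\le H(v)<\infty\}$. We claim that $\beta_N=o(\sigma)$.

These intervals decrease to the empty set, so $\beta_N\to0$. In cases 1 and 2, $\sigma$ is bounded away from zero, and the claim follows.

In case 3, $H(v)\le c/v$ for small $v$, so $\beta_N=O(1/\Lambda)$. If $\int H=\infty$, then $\Lambda\sigma\ge\int\min\{\Lambda,H\}\to\infty$, which suffices. If $\int H<\infty$, then $\eta\Lambda\beta_N\le\int_{\{H\ge\eta\Lambda\}}H\to0$, while $\Lambda\sigma\ge\mathbb E[V]$.

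*Step 2: The blocks.* Put $G=\lceil\Lambda^2\rceil$ and $\Delta=1/(t_0G)$, so that $\Delta=o(\sigma)$ by (5). For $j\in[G]$, put $q_j=q(j\Delta)$ and $h_j=h(q_j)$. By monotonicity, $\Delta\sum_j\rho(q_j)\ge\sigma-\Delta$.

Discard the indices with $q_j<\eta$. They contribute at most $2\eta/(t_0\min\{\Lambda,D\})\le\varepsilon\sigma$ to this sum. Also discard those with $\eta\Lambda\le h_j<\infty$, which contribute at most $\beta_N+\Delta=o(\sigma)$. For each remaining $j$, choose a code as follows.

- If $q_j=1$, use the repetition code with group size $1$, so that $k_j=N$.
- If $q_j<1$ and $h_j/\Lambda\ge q_j/D$, use the repetition code with group size $d_j=\lceil(1+\varepsilon)\Lambda/h_j\rceil$ and $k_j=\lfloor N/d_j\rfloor$ groups. Here $d\le d_j\le(1+2\varepsilon)\Lambda/h_j$.
- Otherwise, use the Lagrange code of dimension $k_j=\lfloor(1-\varepsilon)q_jN/D\rfloor$.

Since $N\rho(q_j)\ge N\eta/\Lambda\to\infty$, all three cases give $k_j\ge(1-2\varepsilon)N\rho(q_j)$ for large $N$. Hence $\Delta\sum_jk_j\ge(1-4\varepsilon)N\sigma$, where the sum is over the remaining indices.

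Let $\tau=Kb/((1-5\varepsilon)N\sigma)$. Place the blocks in increasing order of $j$, and allow each block $\Delta\tau/b$ tasks per worker. For large $N$, the number of coordinates that fit is at least

$$\sum_j\Big\lfloor\frac{\Delta\tau/b}{M/k_j+2}\Big\rfloor\ge\frac{1-4\varepsilon}{1-5\varepsilon}\cdot\frac{L}{1+2N/M}-G\ge L.$$

*Step 3: The runtime.* A worker of speed at least $j\Delta$ finishes block $j$ by time $\tau$. Thus a block with $q_j=1$ is almost surely decodable by then. Any other repetition block fails with probability at most $Ne^{-h_jd_j}\le N^{-\varepsilon}$.

A Lagrange block needs at most $(1-\varepsilon)q_jN$ workers. By the Chernoff bound, it fails with probability at most $e^{-\varepsilon^2\eta N/2}$. If $\Theta$ is the runtime divided by $\tau$, it follows that $\Pr[\Theta>1]\le N^{-\varepsilon/2}$ for large $N$.

For $s\ge1$, a worker with $T_i\le st_0$ finishes its whole list by time $s\tau$. Put $Q=\Pr[T>st_0]=O(s^{-\alpha})$. A repetition block remains undecodable at that time with probability at most $NQ^d$. A Lagrange block can remain undecodable only if more than $\varepsilon N$ workers have $T_i>st_0$. Counting $d$-element sets of such workers bounds the probability of this by

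$$\binom Nd Q^d\Big/\binom{\lceil\varepsilon N\rceil}d\le(2Q/\varepsilon)^d$$

for large $N$. Hence $\Pr[\Theta>s]=O(N^2s^{-\alpha d})$. Splitting the tail integral at $s=N^{\varepsilon/4}$ gives

$$\mathbb E[\Theta]\le1+N^{-\varepsilon/4}+O\big(N^{2-(\alpha d-1)\varepsilon/4}\big)=1+o(1).$$

Letting $\varepsilon\to0$ completes the proof. ∎

The ratio $h(q)/q$ increases with $q$, so every repetition block precedes every Lagrange block. The scheme switches at most once from replicating samples to encoding them.

### C. Analysis of the Optimal Runtime

We evaluate $\sigma$ in two cases. The second is the shifted-exponential model used in [1], where $\Pr[T>t]=e^{-\mu(t-t_0)}$ for $t\ge t_0>0$.

**Corollary 1 (Explicit Runtimes).** *Assume the hypotheses of Theorem 3.*

*(a) If $D$ is fixed and $v_{\min}$ is the essential infimum of $V$, then*

$$\tau^*_{\rm avg}\sim\frac{MLb}{N}\Big(v_{\min}+\frac{\mathbb E[V]-v_{\min}}D\Big)^{-1}.$$

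*(b) In the shifted-exponential model, for every sequence $D=D(N)\ge2$,*

$$\tau^*_{\rm avg}\sim\frac{MLb}{N}\Big(\frac{\mathbb E[1/T]}D+\frac{\mu\ln\ln N}{\ln N}\Big)^{-1}.$$

*Every scheme in the family of [1] has expected runtime at least $(1-o(1))\frac{MLb}N\cdot\frac{\ln N}\mu$ in this model.*

*Proof.* (a) The integrand of $\sigma$ equals $1$ for $v<v_{\min}$ and tends to $q(v)/D$ for $v>v_{\min}$. Dominated convergence gives the result.

(b) Here $H(v)=\mu(1/v-t_0)$ on $(0,1/t_0]$. For $1/\ln\Lambda\le w\le1/t_0$ and large $N$,

$$\int_0^w\min\{1,H(v)/\Lambda\}\,dv=\frac\mu\Lambda\big(\ln(w\Lambda)+O(1)\big)=(1+o(1))\frac{\mu\ln\Lambda}\Lambda .$$

Replacing the maximum in $\sigma$ by a sum gives the required upper estimate of $\sigma$. For the lower estimate, use the first term of the maximum on $v\le1/\ln\Lambda$ and the second term elsewhere. The latter contributes at least $(\mathbb E[V]-1/\ln\Lambda)/D$.

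Let $t_n$ be the mean of the $n$-th smallest cycle time. By Jensen's inequality and [1, Thm. 2], the expected runtime of a scheme in [1] is at least

$$\frac{MLb}N\Big(\sum_{n=1}^{N-1}\frac1{n(n+1)t_{N+1-n}}+\frac1{Nt_1}\Big)^{-1}.$$

For $n\le\Lambda^2$, we have $t_{N+1-n}=t_0+\mu^{-1}\sum_{r=n}^N1/r=(1+o(1))\Lambda/\mu$. The other terms in the parentheses total at most $1/(t_0\Lambda^2)$. This proves the last assertion. ∎

For least squares with shifted-exponential stragglers, the optimum over linear schemes is therefore asymptotic to $2MLb/(N\mathbb E[1/T])$. It is smaller than the optimum of [1] by a factor of at least $(1-o(1))\,\mathbb E[1/T]\ln N/(2\mu)$.

## VI. Numerical Results

We evaluate Theorem 1 for $N=101$, with 20 workers of speed $1$ and 81 workers of speed $4$. Only $\delta_0=1$ and $\delta_{20}=3$ are nonzero. The table lists $MLb$ divided by the worst-case runtime, in the limit $M,L\to\infty$, so larger values are better. In every row $\underline W=W$, so the last column is the exact optimum in both classes.

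| $D$ | Cyclic blocks only [1] | Lagrange blocks only | Optimum $W$ |
|---|---|---|---|
| 2 | 115.4 | 174 | 224 |
| 4 | 115.4 | 89 | 164 |
| 8 | 115.4 | 46 | 134 |
| 40 | 115.4 | 12 | 115.4 |

For $D=2$, the optimal runtime is about 48% below that of [1]. For $D\ge21$, coded samples give no gain on this profile in either class.

## VII. Conclusion

We proved runtime lower bounds for linear and universal gradient codes with fixed task lists and polynomial losses. A block coordinate scheme that first replicates and then uses Lagrange coding matches them. The match is exact up to rounding for known speed profiles with large $M$ and $L$, and asymptotically exact for random speeds under the conditions of Theorem 3.

Two gaps remain within the model. One is the rounding term in Theorem 1. The other is the optimal constant when $D$ is unbounded and $T$ satisfies neither tail condition of Theorem 3. Our bounds do not address feedback, finite precision, computation shared among tasks, or nonlinear preprocessing designed for one loss.
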